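# Critical Runs and the Value of Feedback in Dynamic Memory Bandwidth Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory bandwidth regulation limits interference among cores by giving each core a budget of transactions per regulation period. Agrawal, Mancuso, Pellizzoni and Fohler showed how to analyze a workload when the sequence of budgets is known. They left open which memory schedules are optimal and whether online memory schedulers have critical instants.

We study both questions in their model, where jobs are known by their total demands, decisions change at period boundaries, and each core is charged its worst-case round-robin stall. We show that every online CPU and memory co-scheduler has a *critical run*. If it meets all deadlines in that run, then replaying its decisions without feedback is safe for every access pattern. The required speedup is at most 2, and at most 3/2 + o(1) for jobs that are long compared with the period. The constant 3/2 is optimal when some cores may hold reserved budgets. We also construct asymptotically optimal memory schedules without feedback in two settings: partitioned implicit-deadline sporadic tasks with long jobs and small individual utilizations, and avionics partitions with fixed windows and long execution times on an ideal budget-proportional arbiter.

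## I. Introduction

The cores of a multi-core processor compete for main memory, so a real-time system must allocate bandwidth as well as processor time. Regulators such as MemGuard [2] enforce such an allocation through periodically replenished budgets. Agrawal et al. [1] bounded response times when the budgets vary over time. Their analysis takes the memory schedule as input. To apply it to an online scheduler, one must first find a worst-case sequence of decisions.

**Feedback:** an online scheduler can read performance counters, infer what each job still needs, and redistribute cores and budgets accordingly. A change in one job's access pattern can then change every later decision on every core. A time-triggered table is much easier to certify. How much guaranteed performance is lost by using one?

We make the following contributions.

1. We construct a critical run for every online co-scheduler. If all deadlines are met in this run, its replay guarantees each job the fraction $\max\{\frac12,\frac23(1-N^{-1/2})\}$ of its demand, where $N$ is the job's length in periods (Theorem 1). Releases may be arbitrary, and migration and precedence constraints are allowed.
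2. We prove that 2/3 cannot be improved when some cores have budgets fixed in advance. This holds for independent partitioned jobs, against every scheduler that does not read the counters (Theorem 2).
3. For partitioned implicit-deadline sporadic tasks, we give a load condition that is asymptotically necessary and sufficient as jobs become long and individual utilizations small. A fixed memory schedule with earliest-deadline-first (EDF) dispatching attains it (Theorem 3).
4. For Integrated Modular Avionics (IMA) partitions with fixed windows and long execution times, we compute a budget table by linear programming. It is asymptotically optimal on an ideal budget-proportional arbiter, and asymptotically within a factor 2 on a round-robin arbiter (Theorem 4).

All results concern regulation in which budgets sum to at most the memory capacity and are not reclaimed within a period.

## II. Background

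An informal example shows why feedback helps. A job needs three units of execution and three units of memory service. A first interval guarantees two units in total, in a mix that depends on the access pattern. The scheduler may then grant one of two further intervals:

- a short interval with ample bandwidth, which finishes the job if at most two units of execution remain;
- a long interval with little bandwidth, which finishes the job if at most two units of memory service remain.

After the first interval, one of the two remaining demands is at most two, and the counters reveal which. A table must commit beforehand. If it grants the short interval, the job may spend the whole first interval on memory, so only two units of execution are guaranteed. The other choice is symmetric.

Feedback gains a factor 3/2 in this example. We will show that for long jobs it never gains more, however many jobs, cores and decisions are involved.

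## III. System Model and Assumptions

**Multi-core Model:** there are $m$ cores and a round-robin memory arbiter. A *slot* is the worst-case duration of one transaction, and a regulation period has $Q$ slots. Releases, deadlines and scheduling decisions occur at period boundaries.

**Memory Bandwidth Regulation Model:** each period has a vector $q$ of nonnegative integer budgets with $\sum_i q_i\le Q$. We use the stall curves of [1]. If core $i$ performs $r<q_i$ transactions, it stalls for at most $\sum_{k\ne i}\min(r,q_k)$ slots. If it exhausts its budget, it stalls for at most $Q-q_i$ slots.

Let $C(r)=\sum_{k=1}^m\min(r,q_k)$. The worst-case pairs $(e,r)$ of executed slots and transactions, called *outcomes*, form the set

$$O_i(q)=\{(Q-C(r),\,r): r=0,\dots,q_i-1\}\ \cup\ \{(0,q_i)\}. \tag{1}$$

**Workload Model:** a job has a release time, a deadline and a *demand* $(E,\mu)$, with $E,\mu>0$. These numbers bound its execution slots and its transactions, whose order is unknown. Its *length* is $N=\max(E,\mu)/Q$. A run is *legal* if it obeys two rules.

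- **(R1)** A job that holds core $i$ for a period without completing makes progress $(e,r)$ that is at least some outcome in $O_i(q)$ in both coordinates. Any outcome may occur, regardless of what happens on other cores.
- **(R2)** A job may remain incomplete exactly when its cumulative progress is at most $(E,\mu)$ in both coordinates and differs from $(E,\mu)$. It may complete early in any period in which it runs with a positive budget.

Rule (R1) is the per-core analysis of [1]. Guarantees that depend on correlations between the stalls of different cores are outside this model.

**Scheduler Model:** in each period, a scheduler assigns jobs to cores and chooses $q$. We distinguish three classes by the information they use.

- An *online* scheduler sees releases and job parameters, completions, and all past progress.
- A *counter-free* scheduler sees releases, job parameters and completions.
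- An *oblivious* scheduler sees only releases and job parameters. For a known job set, it is a *table*.

A scheduler is *safe* if it meets all deadlines in every legal run. We consider deterministic schedulers, since a hard guarantee must hold for every value of the random bits. A *speedup* of $s$ means that demands are divided by $s$.

## IV. Memory Stall and Supply

For $\kappa>0$, define the *supply* of core $i$ as

$$h_i(q,\kappa)=\min_{(e,r)\in O_i(q)}(e+\kappa r).$$

This is the progress guaranteed in one period when a transaction counts as $\kappa$ execution slots. The next lemma is a dual form of the stall maximization in [1].

**Lemma 1.** *A job completes within a set of periods assigned to it if, for a single value $\kappa>0$, their supplies sum to at least $E+\kappa\mu$.*

*Proof.* Suppose it does not complete. By (R1), its cumulative progress satisfies $e+\kappa r\ge E+\kappa\mu$. By (R2), $e+\kappa r<E+\kappa\mu$, a contradiction. ∎

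Supply is nondecreasing in $\kappa$ and is at most $Q$. It is constant for $\kappa\ge Q$. It equals $\kappa q_i$ for $\kappa\le1$, because every outcome has $e+r\ge q_i$.

Suppose that $q_i=1$, or that $q_i>0$ and all positive budgets are equal. Then every outcome satisfies

$$e/Q+r/q_i\ge1. \tag{2}$$

Under such budgets, Lemma 1 with $\kappa=Q/q_i$ shows that a remaining demand $(E,\mu)$ takes at most $\lceil E/Q+\mu/q_i\rceil$ periods.

We will need jobs that imitate prescribed mixtures of outcomes. The tool is a standard argument from approachability theory [3]. Norms are Euclidean.

**Lemma 2.** *Let finitely supported distributions on $\mathbb R^2$ be revealed one at a time, possibly depending on earlier choices. Let the $t$-th have mean $z_t$ and variance $\sigma_t^2=\mathbb E\|W_t-z_t\|^2$. Choose $w_t$ in its support to minimize $\|D_t\|$, where $D_t=\sum_{s\le t}(w_s-z_s)$. Then $\|D_t\|^2\le\sum_{s\le t}\sigma_s^2$.*

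*Proof.* The minimum is at most $\mathbb E\|D_{t-1}+W_t-z_t\|^2=\|D_{t-1}\|^2+\sigma_t^2$. ∎

For a job with demand $(E,\mu)$, we *normalize* an outcome $(e,r)$ to $(x,y)=(e/E,r/\mu)$. Suppose a rule proposes a normalized outcome $w_t$ in each period in which the job runs. The job *follows* the rule if it realizes each proposal as long as both coordinates of $\sum_{s\le t}w_s$ are below 1, and completes in the first period in which this fails.

This behavior is legal, since the last proposal is nonzero and so the last budget is positive. At completion,

$$\text{some coordinate of }\textstyle\sum_t w_t\text{ is at least }1, \tag{3}$$

where the sum includes the last proposal.

## V. Critical Runs under Arbitrary Schedulers

We seek an access pattern that forces a scheduler to provide enough resources for all other patterns too. The pattern must be chosen without knowing the scheduler's future decisions, because those decisions depend on it.

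**Lemma 3.** *Let $O$ be a job's set of normalized outcomes in one period, and put*

$$f=\min_O\,(x+y/2),\qquad g=\min_O\,(x/2+y).$$

*There is a distribution on at most two points of $O$ whose mean is at most $(f,g)$ in both coordinates and whose variance is at most $\min(Qf/E,\ Qg/\mu)$.*

*Proof.* Let $(x_f,y_f)$ and $(x_g,y_g)$ attain the two minima. Put $\alpha=x_g-x_f$ and $\beta=y_f-y_g$. Optimality gives $\beta/2\le\alpha$ and $\alpha/2\le\beta$. Hence $\alpha$ and $\beta$ are both zero or both positive. In the first case, take the common minimizer.

In the second case, choose $(x_f,y_f)$ with probability $\alpha^2/(\alpha^2+\beta^2)$, and $(x_g,y_g)$ otherwise. Since $2\alpha\beta\le\alpha^2+\beta^2$, $\beta\le y_f$ and $\alpha\le x_g$, the coordinates of the mean satisfy

$$x_f+\frac{\alpha\beta^2}{\alpha^2+\beta^2}\le x_f+\frac\beta2\le f,\qquad y_g+\frac{\alpha^2\beta}{\alpha^2+\beta^2}\le y_g+\frac\alpha2\le g.$$

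The variance is $\alpha^2\beta^2/(\alpha^2+\beta^2)\le\alpha\beta/2$. The first variance bound follows from $\alpha\le Q/E$ and $\beta/2\le f$. The second follows from $\beta\le Q/\mu$ and $\alpha/2\le g$. ∎

The squared weights come from the SQUARE rule of Christodoulou, Koutsoupias and Kovács [4] for dividing a task between unrelated machines.

**Algorithm (critical run and replay):** given an online scheduler $\mathcal A$, simulate it on the actual releases, with the following job behaviors.

1. A job with $N>16$ follows the rule that Lemma 2 produces from the distributions of Lemma 3.
2. A job with $N\le16$ follows the rule that minimizes $x+y$ in each period.

We call this simulation the *critical run* of $\mathcal A$. It is legal by (R1) and (R2).

The *replay* $\mathcal A^*$ applies the simulated core assignments and budgets to the real system. If a real job completes before its simulated copy, its remaining periods are left idle. The simulation advances one period at a time and reads only releases and job parameters, so $\mathcal A^*$ is oblivious. It inherits any restrictions that $\mathcal A$ obeys on budgets, migration, preemption and precedence.

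**Example:** take $Q=16$, $q=(2,2,5,7)$ and a job with demand $(400,125)$ on core 3. The outcomes are $(16,0)$, $(12,1)$, $(8,2)$, $(6,3)$, $(4,4)$ and $(0,5)$. The two minimizers are $(0,5)$ and $(16,0)$, with $\alpha=\beta=1/25$. While these budgets are in force, the simulated job divides its periods equally between exhausting its budget and pure execution.

### A. Proof of Correctness

**Theorem 1.** *Let $\mathcal A$ be any online scheduler, and fix any sequence of releases. Suppose that $\mathcal A$ meets all deadlines in its critical run, as it does whenever it is safe. Then $\mathcal A^*$ is safe when each real job has demand at most $\rho(N)\cdot(E,\mu)$, where $(E,\mu)$ and $N$ are the demand and length of its simulated copy and*

$$\rho(N)=\max\Big\{\frac12,\ \frac23\Big(1-\frac1{\sqrt N}\Big)\Big\}.$$

*Proof.* Fix a job. All sums below range over the periods that it receives in the critical run. These periods end by its deadline, and the replay gives it the same cores and budgets.

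Suppose $N\le16$, so $\rho(N)=1/2$. For $\kappa=E/\mu$, the supply of a period equals $E\min_O(x+y)$. By (3), the total supply is at least $E=\frac12(E+\kappa\mu)$, and Lemma 1 applies.

Suppose $N>16$, and let $G=\max(\sum_t f_t,\sum_t g_t)$. By Lemma 3, both coordinates of $\sum_t z_t$ are at most $G$, and

$$\sum_t\sigma_t^2\le G\min(Q/E,\ Q/\mu)=G/N.$$

Lemma 2 and (3) give $1\le G+\sqrt{G/N}$. Hence $G\ge1-N^{-1/2}$.

If $G=\sum_t f_t$, take $\kappa=E/(2\mu)$. Period $t$ supplies $Ef_t$, so the total is $EG=\frac23G(E+\kappa\mu)$.

If $G=\sum_t g_t$, take $\kappa=2E/\mu$. Period $t$ supplies $2Eg_t$, so the total is $2EG=\frac23G(E+\kappa\mu)$.

In both cases, Lemma 1 guarantees completion of the scaled demand. ∎

The theorem certifies the replay rather than $\mathcal A$ itself. For a known job set, one may inflate the demands and simulate any scheduling heuristic once. If that run succeeds, its record is a safe table for the original demands.

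### B. Tightness

We first show that observing completions gives no advantage for a known job set.

**Lemma 4.** *If a counter-free scheduler is safe for a fixed finite job set, then some table is safe for it.*

*Proof.* Run the scheduler until the last deadline. Report a job complete at the end of the first period after which no sequence of outcomes, for the periods it has received, leaves it incomplete.

These reports come from a legal run. For each job, choose in retrospect a sequence that leaves it incomplete up to the start of its completion period, or up to the end of the run if there is no such period. The budget in a completion period is positive, since otherwise $(0,0)$ would extend the sequence. The scheduler cannot observe these sequences, so they do not change its decisions.

All completions therefore occur by their deadlines. By the reporting rule and (R1), the recorded table forces these completions under every access pattern. ∎

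**Theorem 2.** *For every $\rho>2/3$, there is a set of independent, partitioned, arbitrarily long jobs, on a platform where some additional cores have budget tables fixed in advance, such that:*

- *some online scheduler is safe;*
- *no counter-free scheduler is safe, even after all demands are multiplied by $\rho$.*

*Proof.* Choose integers $n$ and $M\ge4n$. Put $Q=nM^{n+1}$ and $s_j=M^j$ for $1\le j\le n$. There are $n$ application cores and $Q/s_1-n$ reserved cores. Time consists of the intervals $X_n,\dots,X_1,Y,Z_1,\dots,Z_n$, in this order.

| Interval | Periods | Nonzero reserved budgets | Budget left |
|---|---|---|---|
| $X_j$ | $2M$ | $Q/s_j-n$ cores with $s_j$ each | $ns_j$ |
| $Y$ | $(n+4)M$ | none | $Q$ |
| $Z_j$ | $(n+4)Ms_j$ | one core with $Q-1$ | $1$ |

For $1\le i,j\le n$, job $J_{ij}$ runs on application core $i$. It is released at the start of $X_j$ and is due at the end of $Z_j$. Its demand is $(3MQ,3Ms_j)$, so its length is $3M$.

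*An online scheduler succeeds.* In $X_j$, run every $J_{ij}$ with budget $s_j$. By (2), an incomplete job is left with demand $(aMQ,bMs_j)$, where $0\le a,b\le3$ and $0<a+b\le4$. The counters reveal $a$ and $b$.

Assign each incomplete $J_{ij}$ to one of two bins: core $i$ in $Y$, where its size is $a$, or the interval $Z_j$, where its size is $b$. Splitting it in proportions $b/(a+b)$ and $a/(a+b)$ puts load $ab/(a+b)\le1$ in each. Every bin then has fractional load at most $n$.

By the rounding theorem of Lenstra, Shmoys and Tardos [5], a fractional assignment with bin-dependent sizes can be made integral while increasing each load by at most the largest size. We obtain loads of at most $n+3$.

In $Y$, give each application core budget $Q/n\ge Ms_j$. By (2), a job takes at most $aM+4$ periods. Each core therefore needs at most $(n+3)M+4n\le(n+4)M$ periods.

In $Z_j$, run the assigned jobs one at a time with budget 1. A job takes at most $bMs_j+3M+1$ periods. The total is at most $(n+3)Ms_j+4nM\le(n+4)Ms_j$. All deadlines are met.

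*Every table fails.* Fix a table. Let $a_{ij}M$ be the number of periods of $Y$ given to $J_{ij}$. Let $b_{ij}Ms_j$ be the number of periods of $Z_1,\dots,Z_j$ in which it runs with budget 1. Then

$$\sum_j a_{ij}\le n+4,\qquad\sum_i b_{ij}\le(n+4)(1+2/M).$$

By averaging, some job has $a_{ij}+b_{ij}\le c$, where $c=(1+4/n)(2+2/M)$. Put $k=\min(2M,\lceil b_{ij}M\rceil)$. Let this job behave as follows whenever it runs.

- In $Y$ and in the first $k$ periods of $X_j$, it issues no transactions.
- In the other periods of $X_j$, it realizes the outcome with $r=\min(q_i,s_j)$. Either its budget is exhausted and $e=0$, or the reserved cores stall it for $Q-ns_j$ slots. In both cases $e\le ns_j\le Q/M$.
- Everywhere else, it realizes $(0,q_i)$. In $X_{j-1},\dots,X_1$ this amounts to at most $2Mn\sum_{l<j}s_l\le4ns_j$ transactions.

Its cumulative progress by its deadline satisfies

$$e\le(a_{ij}M+k+2)Q\le(cM+3)Q,$$
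$$r\le(b_{ij}M+2M-k+4n)s_j\le(cM+4n)s_j.$$

Take $n$ large and then $M$ large. Since $c$ approaches 2 and $3\rho>2$, these totals are below $3\rho MQ$ and $3\rho Ms_j$. The scaled job can therefore miss its deadline. Lemma 4 extends the conclusion to counter-free schedulers. ∎

## VI. Optimal Co-scheduling of Sporadic Tasks

We now construct a schedule without being given a scheduler to replay. Consider $n$ partitioned sporadic tasks. Task $j$ has core $i(j)$, integer demand $(E_j,\mu_j)$, and minimum separation and relative deadline of $T_j$ periods. No budgets are reserved, and we assume that $m$ divides $Q$. Put

$$N=\min_j\frac{\max(E_j,\mu_j)}Q,\qquad u=\max_j\frac{\lceil(E_j+m\mu_j)/Q\rceil}{T_j}.$$

Thus $u$ bounds each task's utilization under even budgets, and $T_j\ge N/u$ for all $j$.

A *configuration* $c$ consists of a budget vector $q$ and at most one task of each core. If $c$ contains task $j$, its *speed* in $c$ is

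$$v_j(c)=\max_{\kappa>0}\frac{h_{i(j)}(q,\kappa)}{E_j+\kappa\mu_j}.$$

Otherwise $v_j(c)=0$. By the properties of supply in Section IV, the maximum is attained in $[1,Q]$. Define the *load* of the task set by

$$\Lambda=\min\Big\{\sum_c t_c:\ t\ge0,\ \ \sum_c t_cv_j(c)\ge1/T_j\ \text{ for all }j\Big\}. \tag{4}$$

**Lemma 5.** *For fixed $\varepsilon>0$, a solution of (4) with value at most $(1+\varepsilon)\Lambda$ can be computed in time polynomial in $Q$ and the input length.*

The proof is in the Appendix.

**Theorem 3.** *The following hold for every such task set.*

*(a) If $N>27$ and some online scheduler is safe, then $\Lambda\le1/(1-3N^{-1/3})$.*

*(b) Fix a rational $\varepsilon\in(0,1]$ and let $K=1+\lceil\log_{1+\varepsilon}Q\rceil$. Suppose that*

$$(1+\varepsilon)^2\Big(1+\frac1N\Big)\Lambda+\Big(1+\frac{4m}N\Big)Ku\le1. \tag{5}$$

*Then there is a safe scheduler whose memory schedule is fixed offline and which uses EDF within fixed classes of tasks. It can be constructed in time polynomial in $Q$ and the input length.*

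Thus $\Lambda=1$ is the schedulability threshold, with or without feedback, in the limit $N\to\infty$ and $u\log(2Q)\to0$ with $N\ge m$.

### A. Proof of Necessity

Let $\gamma=N^{-1/3}$. Consider a job in a period in which its speed is $v$. For $0<p<1$ and $\kappa=(1-p)E/(p\mu)$, its normalized outcomes satisfy

$$\min_O\big(px+(1-p)y\big)=\frac{h_i(q,\kappa)}{E+\kappa\mu}\le v.$$

The outcomes with $r=0$ and $r=q_i$ bound the left side by $Q/E$ and by $Q/\mu$. Hence $v\le1/N$.

Apply the minimax theorem to the payoff $px+(1-p)y$, where one player chooses $p\in[\gamma,1-\gamma]$ and the other chooses an outcome. We obtain an optimal $p^*$ and a distribution on outcomes whose mean $(\bar x,\bar y)$ satisfies $p\bar x+(1-p)\bar y\le v$ throughout that range. In particular,

$$\bar x,\bar y\le\frac v{1-\gamma},\qquad\bar x+\bar y\le2v.$$

Every point in the support is a best response to $p^*$, so its coordinates are at most $v/\gamma\le\gamma^2$. The variance is therefore at most $\gamma^2(\bar x+\bar y)\le2\gamma^2v$.

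Let every job follow the rule that Lemma 2 produces from these distributions. If a job's speeds sum to $V$ at completion, then (3) gives

$$1\le\frac V{1-\gamma}+\gamma\sqrt{2V}.$$

It follows that $V\ge(1-\gamma)(1-\sqrt2\gamma)\ge1-3\gamma$.

Release all tasks periodically from time zero. Let $t_c$ be the fraction of the first hyperperiod that the safe scheduler spends in configuration $c$. Then $\sum_c t_c=1$ and $\sum_c t_cv_j(c)\ge(1-3\gamma)/T_j$ for every $j$. Dividing $t$ by $1-3\gamma$ proves (a). ∎

### B. Proof of Sufficiency

A solution of (4) may serve one task at several values of $\kappa$, whereas Lemma 1 needs a single value. We arrange this for all but $K$ tasks per core.

*Labels.* Take the solution from Lemma 5. In each configuration, round the maximizing $\kappa$ of each task up to one of the $K$ values $1,1+\varepsilon,\dots,(1+\varepsilon)^{K-1}$. Use this value as the *label* of the task's core. By monotonicity of supply, rounding reduces the speed by a factor of at most $1+\varepsilon$.

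Multiply all weights by $(1+\varepsilon)(1+1/N)$. Let $S_{i\kappa}$ be the sum of $t_ch_i(q,\kappa)$ over the configurations that give core $i$ label $\kappa$. Divide each task among the labels in proportion to their contributions to its constraint in (4). On each core $i$, this gives fractions $y_{j\kappa}\ge0$ with

$$\sum_\kappa y_{j\kappa}=1,\qquad\Big(1+\frac1N\Big)\sum_{j:\,i(j)=i}y_{j\kappa}\frac{E_j+\kappa\mu_j}{T_j}\le S_{i\kappa}. \tag{6}$$

*Classes.* Replace $y$ by a vertex of (6). If core $i$ has $n_i$ tasks, at most $n_i+K$ of its variables are positive. Hence at most $K$ of its tasks are split. Put every unsplit task in the class of its label, and the split tasks in one extra class. Serve the extra classes of all cores by one additional configuration with even budgets and weight $Ku$.

*Memory schedule.* From now on, only the budgets and labels of a configuration matter. There are at most $mK$ supplies $S_{i\kappa}$, so a basic solution provides them with at most $mK$ configurations and no greater total weight. Add $2u/N$ to each of these weights and to the weight of the even configuration. By (5), the total is at most 1. Give the remainder to an idle configuration.

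Tijdeman's theorem [6] states that, for weights summing to 1, there is a sequence in which each item's count in every prefix of length $L$ differs by less than 1 from $L$ times its weight. An earliest-deadline rule generates this sequence one item at a time. Use it as the memory schedule.

In a window of $L\ge N/u$ periods, the added weight makes up for the error of at most 2 in each count. Such a window therefore gives class $(i,\kappa)$ supply at least $LS_{i\kappa}$, and gives each extra class at least $LKu$ periods.

*Dispatching.* Each core runs the earliest-deadline pending job of the class indicated by the current configuration. Suppose that a job of class $(i,\kappa)$ misses its deadline $d$. Take the longest window ending at $d$ throughout which the class has a pending job with deadline at most $d$. Its length $L$ is at least $\min_jT_j\ge N/u$. All supply of the class in this window goes to jobs that are released and due within it.

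By Lemma 1, each such job receives supply less than $E_j+\kappa\mu_j$ before its last period in the window. Since $\kappa\ge1$, it receives in total less than

$$E_j+\kappa\mu_j+Q\le(1+1/N)(E_j+\kappa\mu_j).$$

Task $j$ has at most $L/T_j$ such jobs. By (6), they receive less than $LS_{i\kappa}$ together, a contradiction.

In an extra class, (2) shows that each job uses at most $uT_j$ periods, and a job that misses its deadline has used fewer. The same window would then contain fewer than $LKu$ periods of that class, again a contradiction. This proves (b). ∎

## VII. Scenario: Budget Assignment for IMA Partitions

In an IMA system, each partition $j$ has a fixed window $W_j$ on core $i(j)$, within which it must complete its demand $(E_j,\mu_j)$. Windows on the same core are disjoint, so only the budgets remain to be chosen. We assume that $m<Q$ and that no budgets are reserved. Utilizations are unrestricted.

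Cut the major cycle at all window endpoints, and let interval $k$ have $L^k$ periods. Consider the following system in real variables $q_i^k,\theta_j\ge0$:

$$\sum_iq_i^k\le Q\ \ \text{for all }k,\qquad\sum_{k\subseteq W_j}L^k\min\big(q^k_{i(j)},\theta_j\big)\ge\mu_j+\theta_j\frac{E_j}Q\ \ \text{for all }j. \tag{7}$$

One auxiliary variable for each minimum turns (7) into a linear program of polynomial size.

Besides round-robin, we consider an ideal *budget-proportional* arbiter. It completes each transaction of core $i$ within $Q/q_i$ slots, so that (2) holds for every positive budget.

**Theorem 4.** *Let $\eta=1-m/Q$.*

*(a) Suppose that $E_j/Q\ge N\ge3$ for all $j$, and let $\delta=\sqrt{(\ln N)/N}$. If some online memory scheduler is safe, on any work-conserving arbiter, then (7) is feasible for the demands $(1-\delta)(E_j,\mu_j)$.*

*(b) Suppose that (7) is feasible for the demands $(E_j,\mu_j)$. On a budget-proportional arbiter, the table $\lceil\eta q_i^k\rceil$ is safe for the demands $\eta(E_j,\mu_j)$. On a round-robin arbiter, the table $\lceil\eta q_i^k/2\rceil$ is safe for the demands $\frac\eta2(E_j,\mu_j)$.*

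*Proof.* (a) Let $P_j$ be the polytope of vectors $a=(a^k)_{k\subseteq W_j}$ with

$$0\le a^k\le1,\qquad\sum_kL^k(1-a^k)\le(1-\delta)E_j/Q.$$

Choose any $a_j\in P_j$ for each partition. Independently mark each period of interval $k\subseteq W_j$ as a *memory period* of partition $j$ with probability $a_j^k$. In a memory period, the partition issues transactions back to back. In the other periods, it only executes. It completes when either total reaches its bound. This behavior needs no interference from other cores and is possible on every work-conserving arbiter.

Let $F_j$ be the number of unmarked periods in $W_j$. Let $R_j$ be the total budget of core $i(j)$ in the marked periods. Safety implies that $F_j\ge E_j/Q$ or $R_j\ge\mu_j$. Since $\mathbb EF_j\le(1-\delta)E_j/Q$, the Chernoff bound gives

$$\Pr[F_j\ge E_j/Q]\le e^{(\delta+\ln(1-\delta))E_j/Q}\le e^{-\delta^2N/2}=N^{-1/2}\le\delta.$$

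Hence $\mathbb ER_j\ge(1-\delta)\mu_j$.

Let $\bar q^k$ be the expected budget vector, averaged over interval $k$. It satisfies the capacity constraint. The budgets of a period depend only on the past, so they are independent of that period's marks. Therefore

$$\sum_{k\subseteq W_j}L^ka_j^k\,\bar q^k_{i(j)}=\mathbb ER_j\ge(1-\delta)\mu_j\quad\text{for all }j. \tag{8}$$

Consider the zero-sum game in which one player chooses a real budget table $q$ within capacity, and the other chooses a partition $j$ and a vertex $a$ of $P_j$. The payoff is $\sum_kL^ka^kq^k_{i(j)}-(1-\delta)\mu_j$.

A mixed strategy of the second player amounts to weights on the partitions and one point of each $P_j$. By (8), it has a response with nonnegative payoff. By the minimax theorem, a single table has nonnegative payoff for every $j$ and every $a\in P_j$. Linear programming duality gives

$$\min_{a\in P_j}\sum_kL^ka^kq^k_{i(j)}=\max_{\theta\ge0}\Big[\sum_kL^k\min(q^k_{i(j)},\theta)-\theta(1-\delta)\frac{E_j}Q\Big].$$

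Taking $\theta_j$ to be a maximizer proves (7) for the scaled demands.

(b) Both tables have total budget at most $\eta Q+m=Q$. Also $\theta_j>0$, because $\mu_j>0$.

On the proportional arbiter, (2) shows that every outcome of partition $j$ in interval $k$ satisfies

$$r+\theta_je/Q\ge\eta\min(q^k_{i(j)},\theta_j).$$

In the round-robin table, the budgets sum to at most $\eta Q/2+m$. By (1), every outcome has $r\ge\eta q^k_{i(j)}/2$ or $e\ge\eta Q/2$. The same inequality thus holds with $\eta/2$ in place of $\eta$.

In both cases, sum over $W_j$, use (7), and apply the argument of Lemma 1 with $\kappa=Q/\theta_j$. ∎

The table therefore needs speedup at most $1/(\eta(1-\delta))$ relative to any online memory scheduler on a proportional arbiter, and twice that on a round-robin arbiter. These bounds tend to 1 and 2 as $N\to\infty$ and $m/Q\to0$.

## VIII. Related Work

Mancuso et al. [7] analyzed static budgets that are known on all cores. Agrawal et al. [1] extended the analysis to known sequences of budgets and posed the questions studied here. Agrawal et al. [8] constructed dynamic budget assignments for avionics, and Sun et al. [9] optimized static bandwidth and cache partitions. Run-time reallocation is used in MemGuard [2], by Flodin et al. [10], and in DNA [11].

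The closest recent work on optimal dynamic allocation is by Bondar et al. [12]. They assume a known progress function for each program and obtain a convex feasibility problem from a separable concave under-approximation. Here only total demands are known, and the comparison includes schedulers that observe the access pattern at run time. We are not aware of an earlier tight bound on the advantage of those observations.

Several techniques have earlier sources. Lemma 3 extends the two-machine SQUARE rule [4] to sets of outcomes that consume both resources. The example in Section II follows the usual lower-bound argument for online assignment [13]. The threshold duality in Theorem 4 is familiar from budgeted robust optimization [14]. Cohen et al. [15] compare static and adaptive robust schedules for uncertain job durations.

## IX. Conclusion

Under per-core stall analysis, one simulated run converts any safe online co-scheduler into an oblivious one. For long jobs the required speedup tends to 3/2, and this is optimal when reserved budgets are allowed. The loss vanishes asymptotically for partitioned implicit-deadline sporadic tasks with long jobs and small utilizations, and for IMA partitions with long execution times on an ideal budget-proportional arbiter.

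Our lower bound uses reserved cores, and the exact constant without them remains open. The running time in Theorem 3 has a large exponent, so a practical algorithm is also needed. Reclaiming budgets within a period is outside our model and may provide larger gains.

## References

[1] A. Agrawal, R. Mancuso, R. Pellizzoni, G. Fohler. Analysis of dynamic memory bandwidth regulation in multi-core real-time systems. RTSS, 2018. arXiv:1809.05921.

[2] H. Yun, G. Yao, R. Pellizzoni, M. Caccamo, L. Sha. MemGuard: Memory bandwidth reservation system for efficient performance isolation in multi-core platforms. RTAS, 2013.

[3] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1956.

[4] G. Christodoulou, E. Koutsoupias, A. Kovács. Mechanism design for fractional scheduling on unrelated machines. *ACM Trans. Algorithms* 6(2), 2010.

[5] J. K. Lenstra, D. B. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Programming* 46, 1990.

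[6] R. Tijdeman. The chairman assignment problem. *Discrete Math.* 32, 1980.

[7] R. Mancuso, R. Pellizzoni, N. Tokcan, M. Caccamo. WCET derivation under single core equivalence with explicit memory budget assignment. ECRTS, 2017.

[8] A. Agrawal et al. Contention-aware dynamic memory bandwidth isolation with predictability in COTS multicores: An avionics case study. ECRTS, 2017.

[9] B. Sun et al. Multi-objective memory bandwidth regulation and cache partitioning for multicore real-time systems. ECRTS, 2025.

[10] J. Flodin, K. Lampka, W. Yi. Dynamic budgeting for settling DRAM contention of co-running hard and soft real-time tasks. SIES, 2014.

[11] R. Gifford, N. Gandhi, L. T. X. Phan, A. Haeberlen. DNA: Dynamic resource allocation for soft real-time multicore systems. RTAS, 2021.

[12] G. A. Bondar, A. Eisenklam, R. C. Sarker, L. T. X. Phan, A. Halder. Optimal dynamic resource allocation for multicore real-time systems. arXiv:2610.05530, 2026.

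[13] Y. Azar, J. Naor, R. Rom. The competitiveness of on-line assignments. *J. Algorithms* 18, 1995.

[14] D. Bertsimas, M. Sim. The price of robustness. *Operations Research* 52, 2004.

[15] I. Cohen, K. Postek, S. Shtern. An adaptive robust optimization model for parallel machine scheduling. arXiv:2102.08677, 2021.

[16] K. Jansen. Approximate strong separation with application in fractional graph coloring and preemptive scheduling. *Theoret. Comput. Sci.* 302, 2003.

## Appendix

*Proof of Lemma 5.* The separation problem for the dual of (4) is to maximize $\sum_j\pi_jv_j(c)$ over configurations, for given $\pi\ge0$. By the ellipsoid method with approximate separation [16], an approximation scheme for this maximization gives one for the covering program (4), with polynomially many nonzero weights. Each speed is the value of a matrix game with two rows and at most $Q+1$ columns, so it can be computed exactly.

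Fix a small $\delta>0$ with $1/\delta$ an integer. We find a configuration with at least $1-3\delta$ times the maximum value. If $Q<1/\delta$, enumerate the budget vectors and choose the best task on each core. Assume from now on that $Q\ge1/\delta$.

*Step 1: leave some capacity unused.* Place the budget units of an optimal configuration in distinct positions among $Q$ positions. Delete a uniformly random set of $\lceil\delta Q\rceil$ positions. The remaining vector $q'$ satisfies $\sum_iq'_i\le(1-\delta)Q$ and $\mathbb Eq'_i\ge(1-2\delta)q_i$.

For $q_i>0$, we have

$$h_i(q',\kappa)\ge\frac{q'_i}{q_i}\,h_i(q,\kappa).$$

Indeed, each outcome with $r<q'_i$ has at least as much execution as before, and the last outcome has value $\kappa q'_i\ge(q'_i/q_i)h_i(q,\kappa)$. Taking expectations, some configuration with total budget at most $(1-\delta)Q$ has at least $1-2\delta$ times the maximum value.

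*Step 2: summarize the interference.* For a budget vector $q$, put $B(s)=\sum_{k:\,q_k\le s}q_k$. For $r\ge1$,

$$C(r)=\int_r^\infty B(s)\,\frac r{s^2}\,ds, \tag{9}$$

because core $k$ contributes $q_kr/\max(r,q_k)=\min(r,q_k)$ to the integral.

A *profile* is a nondecreasing, right-continuous step function $\bar B$ whose jumps are at integers in $[0,Q]$ and whose values are multiples of $\delta^2Q$ in $[0,Q]$. There are at most $(Q+2)^{1/\delta^2}$ profiles.

Given a profile, define $\bar C$ by (9), with $\bar C(0)=0$. Define estimated speeds by using $\bar C$ in (1). For a fixed profile, a task's estimated speed depends only on its own core's budget. If $B\le\bar B$, the estimates are at most the true speeds.

For the configuration of Step 1, round $B$ up to a profile. The kernel in (9) has integral 1, so $\bar C\le C+\delta^2Q$. Since $Q-C\ge\delta Q$, we obtain $Q-\bar C\ge(1-\delta)(Q-C)$. Each estimated speed in this configuration is therefore at least $1-\delta$ times the true speed.

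*Step 3: optimize for each profile.* The condition $B\le\bar B$ consists of at most $1/\delta^2+1$ constraints. Each bounds the sum of the budgets that lie in or below one step of $\bar B$, and the last implies $\sum_iq_i\le Q$. The estimated objective is a sum over cores.

Process the cores one at a time, choosing a task and a budget for each. Dynamic programming over the constrained partial sums finds the best estimated value with $(Q+1)^{O(1/\delta^2)}$ states per core. The best result over all profiles has true value at least $(1-\delta)(1-2\delta)\ge1-3\delta$ times the maximum. ∎
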